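# A grid-free approach to computing the pseudospectra of linear operators with few solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linear solves are needed to compute the resolvent norm of an operator at every point of a disc. Suppose that, in a disc four times larger, the resolvent has at most $N$ poles and no other singularities, and that its norm is at most $1/\varepsilon$ on the boundary and at least $\varepsilon$ at the center. Suppose also that its leading singular functions have overlap at least $\tau$ with a random starting function. Given these bounds, and in exact arithmetic, $O(m\log^2(m/\tau))$ solves with $m=N+\log(1/(\varepsilon\tau))$ determine, with probability $0.99$, all pseudospectra in the disc at levels $\ge\varepsilon$ to any fixed relative accuracy. A single shift suffices at the price of an additional $N\log((N+1)/\varepsilon)$ in $m$. For small fixed accuracy, and $N$ at most a small power of $1/\varepsilon$, every algorithm needs order $N+\log(1/\varepsilon)$ solves. Every method that only samples the resolvent norm needs order $\varepsilon^{-2}$ samples, already for $N=1$. We count solves and do not bound the auxiliary arithmetic.

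## 1. Introduction

Trefethen's 1999 survey [19] begins with the remark,

> *There is more to the computation of pseudospectra than the obvious algorithm of computing singular value decompositions on a grid and sending the results to a contour plotter.*

The singular value decompositions have since been replaced, but the grid is still in use. For a closed, densely defined operator $\mathcal L$ on a separable complex Hilbert space, write
$$\mathcal R(z)=(z-\mathcal L)^{-1},\qquad s(z)=\|\mathcal R(z)\|^{-1},\qquad \sigma_\varepsilon(\mathcal L)=\{z: s(z)<\varepsilon\},$$
with $s=0$ on the spectrum $\sigma(\mathcal L)$ [20]. Deng, Liu, and Xu [7] compute $s(z)$ without first discretizing $\mathcal L$, by a Lanczos process for $\mathcal T(z)=\mathcal R(z)^*\mathcal R(z)$. Their only access to the operator is through *solves*, that is, applications of $\mathcal R(z)$ or $\mathcal R(z)^*$ to a function. The process is repeated on grids as large as $800\times800$; see also [5].

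This leaves three difficulties. (1) A component of a pseudospectrum can hide between grid points. Excluding this by the $1$-Lipschitz continuity of $s$ can take order $\varepsilon^{-2}$ points, while levels as low as $10^{-13}$ are of interest. (2) For matrices, a Schur factorization lets all grid points share work [10]. The continuous method has no such step. (3) The starting function must not be orthogonal to the leading singular function, which varies with $z$.

Several alternatives are known. Curve tracing [4] follows one component of a contour. Krylov projections and transfer functions [16, 21] estimate the resolvent norm, and projections bound it from below. Reduced bases [11, 17] give two-sided bounds, and convergence on a whole region is proved in [11]. The algorithms of [6] converge for very general operators as a grid is refined. In the computer-assisted proofs of [2], enclosing the resolvent norm is the most expensive step, and subharmonicity is used to reduce it to contours. We know of no earlier dimension-independent bound on the number of solves that is polylogarithmic in $1/\varepsilon$.

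This paper gives such a bound. Our assumptions, stated in Section 2, are a bound $N$ on the number of poles in a larger disc, a bound $1/\varepsilon$ on the resolvent along its boundary, and a bound $\tau$ on the overlap with the starting functions. For a relative accuracy $\delta$, put
$$m=N+\log\frac1{\varepsilon\delta\tau},\qquad \ell=\log\frac m{\delta\tau}. \tag{1.1}$$
We prove the following in exact arithmetic.

1. With probability $0.99$, $O(m\ell(\ell+\delta^{-3/2}))$ solves give $s(z)$ with error at most $\delta\max(s(z),\varepsilon)$ at *every* point of the unit disc (Theorem 5.1).
2. All solves can use one shift, and hence one factorization, if $m$ is increased by $O(N\log((N+1)/(\delta\varepsilon)))$. This supplies a substitute for the Schur step (Theorem 5.1).
3. If $\delta$ is small and $(N+1)/\delta$ is at most a small power of $1/\varepsilon$, every randomized algorithm needs order $(N+\log(1/\varepsilon))/(\delta\log(1/\delta))$ solves (Theorem 5.3).
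4. Sampling $s$ alone, however adaptively, needs order $\varepsilon^{-2}$ samples when $N=1$ (Proposition 5.2).

The main new tool is a covering lemma for suprema of holomorphic functions. It implies that the norm of an operator polynomial of degree $d$, once known to within a constant factor, is determined to within $1+\delta$ by $O(d/\delta)$ adaptive samples.

Throughout, $\mathbb D_r=\{|z|\le r\}$ and $B(a,r)$ is an open disc. The letters $C$ and $c$ denote positive absolute constants that may change from line to line; numbered constants are fixed. We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm. The potential theory that we use is in [14].

Section 2 states the problem. Section 3 develops the adaptive sampling, and Section 4 implements it with solves. Section 5 gives the upper and lower bounds, and Section 6 concludes.

## 2. The problem

After a translation and a scaling, the region of interest is $\mathbb D_1$. We are given an integer $N\ge0$, numbers $\varepsilon,\tau,\delta\in(0,1/2]$, and a positive operator $\mathcal S$ with $\operatorname{tr}\mathcal S^2=1$. We assume the following.

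- **(A1)** $0\notin\sigma(\mathcal L)$, and the spectrum in $\mathbb D_4$ consists of poles of $\mathcal R$ whose orders sum to at most $N$.
- **(A2)** $\|\mathcal R(z)\|\le1/\varepsilon$ for $|z|=4$, and $\|\mathcal R(0)\|\ge\varepsilon$.
- **(A3)** For each $z\in\mathbb D_2\setminus\sigma(\mathcal L)$ there is a unit vector $\varphi$ with $\|\mathcal R(z)\varphi\|=\|\mathcal R(z)\|$ and $\|\mathcal S\varphi\|\ge\tau$.

Only the logarithms of $\varepsilon$ and $\tau$ enter the cost, so crude bounds suffice. The goal is a function $\tilde s$ with
$$|\tilde s(z)-s(z)|\le\delta\max(s(z),\varepsilon)\qquad\text{for all }z\in\mathbb D_1. \tag{2.1}$$
Within $\mathbb D_1$, this gives for every level $\varepsilon'\ge\varepsilon$
$$\{\tilde s<(1-\delta)\varepsilon'\}\subset\sigma_{\varepsilon'}(\mathcal L)\subset\{\tilde s<(1+\delta)\varepsilon'\}.$$
The cost is the number of exact solves. Linear combinations, inner products, random draws, and computations with scalars are not counted.

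For an $n\times n$ matrix, (A3) holds with $\mathcal S=n^{-1/2}I$ and any $\tau\le n^{-1/2}$. We next consider differential and integral operators.

### 2.1. Differential operators

Let the resolvent be compact and $\mathcal S$ injective. A leading singular function satisfies $\|(z-\mathcal L)^*\varphi\|=s(z)$, so $\|\mathcal L^*\varphi\|\le4+s(0)$. The unit vectors with this bound form a compact set, and (A3) holds for some $\tau>0$.

For example, take $\mathcal L=r^{-1}\,d/dx$ on $L^2([0,2])$ with $u(2)=0$ and $r\ge2$. Here $N=0$, and $1/\varepsilon=2re^{8r}$ is admissible. Let $\mathcal S$ be diagonal in the Legendre basis with entries proportional to $1/(j+1)$. Then $1\le\|\mathcal S\varphi\|\,\|\mathcal S^{-1}\varphi\|\le C\|\mathcal S\varphi\|\,\|\varphi\|_{H^1}$, so we may take $\tau=c/r$. For fixed $\delta$, Theorem 5.1 uses $O(r\log^2r)$ indefinite integrations, although the resolvent norm is exponentially large in $r$.

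### 2.2. Integral operators

Let $\mathcal L=a+\mathcal K$ with $\mathcal K$ compact, and let $\mathcal S$ be injective. Suppose that $s(z)<|z-a|$ on $\mathbb D_2$, which excludes the exceptional case of [7, Lemma 2.1]. Then $\varphi$ exists, and $(|z-a|^2-s(z)^2)\varphi$ is the image of $\varphi$ under a compact operator depending continuously on $z$. These vectors again lie in a compact set, so (A3) holds for some $\tau>0$.

## 3. Adaptive sampling

### 3.1. A Harnack inequality

Let $\mathcal F$ be a family of holomorphic functions on an open set $\Omega$ whose envelope $W=\sup_{f\in\mathcal F}|f|$ is continuous and positive. Then $\log W$ is subharmonic, and its Riesz measure $\mu=\Delta\log W/2\pi$ has no atoms. The *defect* of $f\in\mathcal F$ is
$$D_f(z)=1-|f(z)|/W(z)\in[0,1].$$
Fix $\eta>0$. An open disc is *light* if its closure lies in $\Omega$ and its $\mu$-measure is at most $\eta$.

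**Lemma 3.1.** *There is an absolute constant $C_0\ge1$ such that*
$$D_f(z')\le C_0(D_f(z)+\eta)\quad\text{and}\quad D_f(z)\le C_0(D_f(z')+\eta)\qquad\text{for all }f\in\mathcal F \tag{3.1}$$
*in each of the following cases.*

1. *$B(a,2r)$ is light and $|z-a|,|z'-a|\le r$.*
2. *$0<r_1\le|z-a|,|z'-a|\le r_2$, and $B(\zeta,|\zeta-a|/6)$ is light whenever $r_1/2\le|\zeta-a|\le2r_2$.*

The constant does not depend on $r_2/r_1$. This is what allows one sample to serve arbitrarily many scales.

*Proof.* (1) Scale $B(a,2r)$ to the unit disc. Write $\log W=\log|H|-U$, where $H$ is holomorphic and zero-free and $U\ge0$ is the Green potential of $\mu$. For $f\in\mathcal F$, the function $\psi=f/H$ satisfies $|\psi|\le1$. Harnack's inequality for $1-\Re(e^{i\phi}\psi)$, with a suitable $\phi$, gives
$$1-|\psi(z')|\le9(1-|\psi(z)|),\qquad |z|,|z'|\le1/2.$$
Taking the infimum over $f$, we get $1-e^{-U(z')}\le9U(z)$. The mean of $U$ over $|z|=1/2$ is at most $\eta\log2$, so $1-e^{-U}\le9\eta$ on $\mathbb D_{1/2}$. Since $|\psi|=(1-D_f)e^{-U}$, we have $D_f\le1-|\psi|\le D_f+9\eta$ there. Hence $D_f(z')\le9D_f(z)+81\eta$.

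(2) For $t\in[r_1,r_2]$, let $A_t=\{t/2\le|\zeta-a|\le2t\}$. A chain of boundedly many applications of (1) gives an absolute $C'$ with
$$D_f(\zeta')+\eta\le C'(D_f(\zeta)+\eta),\qquad\zeta,\zeta'\in A_t,\ f\in\mathcal F. \tag{3.2}$$
Fix $f$ and put $\beta=D_f(z)+\eta$. We may assume $\beta\le1/(40C')$, since otherwise $D_f(z')\le40C'\beta$.

Call a member of $\mathcal F$ *good at $t$* if its defect is less than $1/10$ on $A_t$. By (3.2), any member with defect at most $\eta$ at one point of $A_t$ is good at $t$. Good functions therefore exist for every $t$.

Two functions $f_1,f_2$ that are good at $t$ have the same winding number around $A_t$. Otherwise the circular mean of $\log|f_1/f_2|$ would change by at least $\log4$ across $A_t$, whereas it changes by at most $2\log(10/9)$. Goodness is an open condition in $t$, so this winding number is one integer $n$ for all $t\in[r_1,r_2]$.

Put $t=|z-a|$ and $t'=|z'-a|$, and choose $h\in\mathcal F$ with $D_h(z')\le\eta$. Then $f$ is good at $t$ and $h$ is good at $t'$. Let $I_f(r)$ be the mean of $\log|f|$ over $|\zeta-a|=r$, and define $I_h$ and $I_W$ likewise. Convexity in $\log r$ gives
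$$I_f(t')\ge I_f(t)+n\log(t'/t),\qquad I_h(t)\ge I_h(t')-n\log(t'/t).$$
Adding these inequalities, and using $I_h\le I_W$ and (3.2), we obtain
$$(I_W-I_f)(t')\le(I_W-I_f)(t)+(I_W-I_h)(t')\le6C'\beta.$$
Thus $D_f\le6C'\beta$ somewhere on the circle of radius $t'$, and (3.2) gives $D_f(z')\le7C'^2\beta$. The roles of $z$ and $z'$ can be exchanged. ∎

We call $z$ and $z'$ *$\eta$-linked* if (3.1) holds.

### 3.2. A covering lemma

That the Riesz measure of a weight sets the sampling density is familiar from weighted Fock spaces [1]. Here the weight is unknown and its Riesz measure may be very irregular. To count the discs and annuli needed, we use a farthest-point ordering, as in the construction of net trees [8].

**Lemma 3.2.** *If $\overline{B(a,6r)}\subset\Omega$, then $\overline{B(a,r)}$ is a union of at most $C(1+\mu(B(a,6r))/\eta)$ sets, in each of which any two points are $\eta$-linked.*

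*Proof.* Take $a=0$ and $r=1$. Consider the discs of measure greater than $\eta$ with center in $\mathbb D_5$ and radius in $\{1,1/2,1/4,\dots\}$. Their radii are bounded below because $\mu$ has no atoms. Select a maximal disjoint family greedily, in order of increasing radius. Let $Y$ consist of $0$ and the selected centers, so that $|Y|\le1+\mu(B(0,6))/\eta$. Every disc under consideration meets a selected disc that is no larger. Consequently,
$$B(\zeta,t)\text{ is light if }|\zeta|\le5\text{ and }t\le\min(1,\operatorname{dist}(\zeta,Y)/4). \tag{3.3}$$

Order $Y$ as $y_1,y_2,\dots$, each point being as far as possible from its predecessors. Let $r_i$ be that distance, with $r_1=\infty$. The $r_i$ are nonincreasing. For $i\ge2$, put
$$X_i=\{z\in\mathbb D_1:|z-y_i|\le80r_i,\ r_i\le20\operatorname{dist}(z,Y)\}.$$
Cover $X_i$ by $C$ discs of radius $r_i/160$ centered in $X_i$. By (3.3), Lemma 3.1(1) applies to each of them. We cover the points of $Y$ by singletons.

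Let $z\in\mathbb D_1$ be a remaining point, and put $h=\operatorname{dist}(z,Y)\in(0,1]$. Call $y_i$ *early* if $r_i\ge h/8$. Every point of $Y$ is at distance less than $h/8$ from an early point. If two early points $y_j,y_i$ with $j<i$ were within $10h$ of $z$, we would have $h/8\le r_i\le20h$, and so $z\in X_i$. Hence exactly one early point $y$ is within $10h$ of $z$, and $t=|z-y|$ lies in $[h,9h/8]$. Every point of $Y$ within $8h$ of $y$ is then at distance less than $h/8$ from $y$. Therefore
$$Y\cap\{t/8\le|\zeta-y|\le7t\}=\emptyset .$$

Put $S(z)=Y\cap B(y,t/8)$. Its first element in the ordering is $y$, and its diameter is less than its distance to the rest of $Y$. Two sets $S,S'$ with the latter property are disjoint or nested. Indeed, points $x\in S\cap S'$, $x_1\in S\setminus S'$ and $x_2\in S'\setminus S$ would give $|x-x_2|>|x-x_1|>|x-x_2|$. So there are at most $2|Y|$ different sets $S(z)$.

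Suppose finally that $S(z)=S(z')$. The two points share the same $y$, at distances $t\le t'$, say, and $Y$ misses $\{t/8\le|\zeta-y|\le7t'\}$. If $t/2\le|\zeta-y|\le2t'$, then $|\zeta|\le1+3t'<5$ and $\operatorname{dist}(\zeta,Y)\ge\frac34|\zeta-y|$. By (3.3) and Lemma 3.1(2), $z$ and $z'$ are linked. ∎

### 3.3. The sampling algorithm

Let $P$ be an operator-valued polynomial of degree at most $d$, where $d\ge1$. Let $K\subset\mathbb D_1$ be compact and infinite, and suppose that $w=\|P\|$ is positive on $K$. Given a bounded function $M\ge w$ on $K$, put
$$\mathcal F_M=\{f\in\mathbb C[z]:\deg f\le d,\ |f|\le M\text{ on }K\},\qquad W_M=\sup_{f\in\mathcal F_M}|f|.$$
The set $\mathcal F_M$ is a compact neighborhood of zero, so $W_M$ is continuous and positive on $\mathbb C$. Since $W_M=O(|z|^d)$ at infinity, its Riesz measure has total mass at most $d$. All matrix elements $\langle v,P(\cdot)u\rangle$ with unit $u,v$ belong to $\mathcal F_M$. Hence $w\le W_M\le M$ on $K$.

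Set $C_1=10C_0^2$ and $\eta_0=\delta/(16C_1)$.

**Algorithm 1 (adaptive sampling).** *Input:* $M$ and $\gamma=\gamma_0$ with $w\le M\le e^{\gamma_0}w$ on $K$. While $\gamma>\delta/8$, perform the following round.

1. Set $\eta=\min(\gamma,1)/(2C_1)$.
2. Choose a maximal set of *nodes* in $K$, no two of which are $\eta$-linked for $\mathcal F_M$.
3. At each node $z$, obtain $\tilde w\in[w(z),e^\eta w(z)]$ and replace $M(z)$ by $\min(M(z),\tilde w)$.
4. Replace $\gamma$ by $\gamma-\eta$.

*Output:* $W_M$.

Step 2 involves only scalar polynomials and the known function $M$.

**Theorem 3.3.** *The output satisfies $w\le W_M\le e^{\delta/8}w$ on $K$. Every round has $\eta\ge\eta_0$ and at most $Cd/\eta$ nodes. Moreover,*
$$\sum_{\rm rounds}\eta^{-a}\le C(\gamma_0+\delta^{-a}),\qquad a=1,\ 3/2. \tag{3.4}$$

*Proof.* Each set in Lemma 3.2 contains at most one node, which bounds their number. The parameter $\gamma$ decreases by a constant while it exceeds $1$, and geometrically afterwards. This gives (3.4).

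It remains to show that a round preserves the bound $W_M\le e^\gamma w$ on $K$. Let $W$ and $W'\le W$ be the envelopes before and after the round, and measure defects against $W$. Fix $z\in K$. If $W'(z)\le(1-\eta)W(z)$, then $W'(z)\le e^{\gamma-\eta}w(z)$.

Otherwise some $f$ in the new family has $D_f(z)<\eta$. By maximality, $z$ is linked to a node $t$, so $D_f(t)\le2C_0\eta$. Since $f$ obeys the new constraint at $t$,
$$w(t)\ge e^{-\eta}|f(t)|\ge(1-3C_0\eta)W(t).$$
Thus some matrix element $h$ of $P$ has $D_h(t)\le4C_0\eta$. Using the link in the other direction gives $D_h(z)\le5C_0^2\eta\le1/4$. As $|h|\le w$, we conclude that
$$\log\frac{W'(z)}{w(z)}\le C_1\eta\le\frac\gamma2\le\gamma-\eta.\qquad∎$$

## 4. Implementation

Algorithm 1 needs a polynomial model of the resolvent, an initial majorant, and values at the nodes. We provide these in two variants.

- With *free shifts*, put $\theta=\delta\varepsilon/(10N+10)$.
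- With a *single shift*, choose any $0<\theta\le1/(10N+10)$. In Sections 4.2–4.4, the letter $m$ then stands for $m_\theta=m+N\log(1/\theta)$, while $\ell$ is unchanged.

Call a polynomial $q$ *normalized* if $\deg q\le N$ and its coefficient vector has Euclidean norm $1$. Then $\max_{|z|=1}|q|\ge1$, and $|q|\le2\cdot4^N$ on $\mathbb D_4$. Let $Z(q)$ be its zero set, and let $q^\flat$ be the monic polynomial formed from its zeros in $\mathbb D_3$.

Write $q=b\,q^\flat\prod_{|a|>3}(1-z/a)$, with $N_1=\deg q^\flat$ and $N_2$ further factors. Evaluation on the unit circle gives $|b|\ge4^{-N_1}(3/4)^{N_2}$. Hence
$$|q(z)|\ge4^{-N}|q^\flat(z)|\ge\big(\tfrac14\min(1,\operatorname{dist}(z,Z(q)))\big)^N,\qquad z\in\mathbb D_2. \tag{4.1}$$

Let $q_*$ be a normalized polynomial whose zeros are the poles in $\mathbb D_4$, with their orders. It is used only in the analysis. The function $q_*\mathcal R$ is holomorphic and nowhere zero on $\mathbb D_4$. By (A2), the maximum principle, and the Lipschitz continuity of $s$,
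$$\|q_*\mathcal R\|\le e^{Cm}\ \text{on }\mathbb D_4,\qquad\|\mathcal R\|\ge\varepsilon/2\ \text{on }\mathbb D_2. \tag{4.2}$$

### 4.1. Starting functions

Random starts are classical for a single matrix [9], and Gaussian processes are used to probe operators in [3]. The covering lemma shows that two such functions serve all $z$ at once.

Let $g_1,g_2$ be independent centered complex Gaussian vectors with covariance $\mathcal S^2$. Let $G$ be the block $(g_1\,|\,g_2)$, scaled so that $\|G\|_F=1$. Write $\lambda(z)=\|\mathcal T(z)\|$, and let $\Pi_z$ be the spectral projection of $\mathcal T(z)$ for $[(1-\eta_0/2)\lambda(z),\lambda(z)]$.

**Lemma 4.1.** *Put $\alpha=c\tau^2\sqrt{\delta/m}$ with $c$ small enough. With probability at least $0.99$, for all $z\in\mathbb D_2\setminus\sigma(\mathcal L)$,*
$$\|\Pi_zG\|_F\ge2\alpha\qquad\text{and hence}\qquad\|\mathcal R(z)G\|_F\ge\alpha\|\mathcal R(z)\|. \tag{4.3}$$

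*Proof.* Let $\mathcal F$ consist of the matrix elements of $q_*\mathcal R$, so that $W=\|q_*\mathcal R\|$. By (4.2), $\log W\le Cm$ on $\mathbb D_4$, and $\log W\ge-Cm$ at some point of the unit circle. The Poisson–Jensen formula at that point gives $\mu(B(0,3))\le Cm$.

Put $a=80\alpha$ and $\eta=\eta_0a^2/(6400C_0)$. Lemma 3.2, applied to discs of radius $1/6$, divides $\mathbb D_2\setminus\sigma(\mathcal L)$ into at most $Cm/(\delta a^2)$ linked sets. In each set choose a point, and take the vector $\varphi$ that (A3) provides there.

Some matrix element $\langle v,q_*\mathcal R\varphi\rangle$ has defect zero at the chosen point. So $\|\mathcal R(z)\varphi\|\ge(1-C_0\eta)\|\mathcal R(z)\|$ throughout the set. By the spectral theorem,
$$\|(I-\Pi_z)\varphi\|^2\le4C_0\eta/\eta_0=(a/40)^2.$$

For one $\varphi$, the probability that both $|\langle\varphi,g_i\rangle|$ are less than $a$ is at most $(a/\tau)^4$. The union over all sets has probability at most $Cma^2/(\delta\tau^4)\le1/200$. Also, $\|g_1\|^2+\|g_2\|^2\le400$ except with probability $1/200$. Outside these events, each $z$ has an index $i$ with
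$$\|\Pi_zg_i\|\ge|\langle\Pi_z\varphi,g_i\rangle|\ge a-20\cdot a/40=a/2.$$
After scaling, $\|\Pi_zG\|_F\ge a/40=2\alpha$. ∎

From now on we assume (4.3). Note that $\log(1/\alpha)\le C\ell\le Cm$.

### 4.2. Locating the poles

We next approximate $\mathcal R(z)G$ by minimal rational interpolation [13]. With free shifts, we then move the shifts to the approximate poles, in the manner of Rayleigh quotient iteration. For a normalized $q$, put
$$K=\{z\in\mathbb D_1:\operatorname{dist}(z,Z(q))\ge\theta\}.$$
Since $2N\theta\le1/5$, this set contains a circle $|z|=r$ with $r\ge1/2$.

**Lemma 4.2.** *Using $Cm\log m$ solves with free shifts, or $Cm$ solves at the shift $0$ in the single-shift variant, we almost surely obtain a normalized $q$ and a function $M_0$ with the following properties.*

1. *$\|\mathcal R\|\le M_0\le3\alpha^{-1}\|\mathcal R\|$ on $K$.*
2. *There is an operator polynomial $P$ of degree at most $d=\lceil Cm\rceil$ with $\|\mathcal R-P/q^2\|\le\frac{\eta_0}{10}\|\mathcal R\|$ on $K$.*
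3. *Every pole is at distance at least $\theta/2$ from $K$. In the single-shift variant, $\|\mathcal R\|\le e^{Cm}$ on $K$.*

The polynomial $P$ is never computed.

*Proof.* A monic polynomial of degree $j$ attains modulus at least $8^{-j}$ on any interval of length $1/2$. Apply this to $\prod(x-|a|)$ over the zeros of $q_*^\flat$. By (4.1) and (4.2), there is $\rho\in[3/2,2]$ with $\|\mathcal R\|\le e^{Cm}$ on $|z|=\rho$.

*One interpolation step.* Let $p=z^np_1$ with $n>N$. We require that $p_1$ have at most $2N$ zeros, all simple, nonzero, and in $B(0,4)\setminus\sigma(\mathcal L)$. We also require $|p_1|\ge1/2$ on $|z|=4$ and $|p_1|\le25^N+1$ on $\mathbb D_2$.

For normalized $q$, put $r=q/p$ and define $r(\mathcal L)$ by partial fractions. After at most $2(n+2N)$ solves, the block $E=r(\mathcal L)G$ is known for every $q$. Choose $q$ to minimize $\|E\|_F$. For $r_*=q_*/p$, the only poles of $r_*\mathcal R$ in $\mathbb D_4$ are zeros of $p$, and the residue theorem gives
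$$r_*(\mathcal L)=-\frac1{2\pi i}\oint_{|z|=4}r_*(z)\mathcal R(z)\,dz.$$
Thus the minimizer has $\|E\|_F\le e^{Cm}4^{-n}$. The resolvent identity gives
$$q(z)\mathcal R(z)G=\Phi(z)+p(z)\mathcal R(z)E, \tag{4.4}$$
where $\Phi(z)=p(z)(r(z)-r(\mathcal L))\mathcal R(z)G$ is a polynomial whose coefficients are known from the same solves.

Let $V=\{z\in\mathbb D_2:|p(z)|\,\|E\|_F<\alpha|q(z)|/2\}$. By (4.3) and (4.4), at the points of $V$ that are not poles,
$$\|\mathcal R\|\le\frac{2\|\Phi\|_F}{\alpha|q|}\le\frac3\alpha\|\mathcal R\|. \tag{4.5}$$
The middle term is locally bounded and $V$ is relatively open, so $V$ contains no poles. By (4.4), $\|\Phi\|_F\le e^{Cm}$ on $|z|=\rho$, and hence on $\mathbb D_\rho$. Therefore $\|\mathcal R\|\le e^{C_2m}/|q|$ on $V\cap\mathbb D_\rho$, where $C_2$ does not depend on $n$.

*Iteration.* Say that $q$ is *certified at level $t$* if, on $\{z\in\mathbb D_\rho:|q|\ge t\}$, we have $\|\mathcal R\|\le e^{C_2m}/t$ and we know a majorant as in (4.5). Put $t_0=e^{-(C_3+9)m}$, where $C_3\ge1$ is fixed below. Choose $n=O(m)$ so large that in every step
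$$2^n(16^N+1)\|E\|_F<\alpha t_0/2.$$
The step with $p_1=1$ gives a polynomial certified at level $t_0$.

Suppose that $q$ is certified at level $t\le t_0$. Take $p_1=(q^\flat)^2-b$, with $b$ uniformly distributed in $B(0,t^2)$. Almost surely $p_1$ meets the requirements above. Let $\hat q$ be the new minimizer, and let $z\in\mathbb D_\rho$ satisfy $|\hat q(z)|\ge t^2$. If $|q(z)|\ge t$, the old certificate applies at $z$. Otherwise (4.1) gives $|p_1(z)|\le(16^N+1)t^2$, so $z$ lies in the new set $V$. Hence $\hat q$ is certified at level $t^2$.

We stop when $t\le e^{-C_3m}(\theta/4)^{3N}$. With free shifts, $N\log(4/\theta)\le Cm^2$, so $O(\log m)$ steps suffice. With a single shift, $m\ge N+N\log(1/\theta)$, so the first step suffices.

By (4.1), $|q|\ge(\theta/4)^N\ge2t$ on $K$. This gives (1) and the norm bound in (3). A pole in $\mathbb D_\rho$ has $|q|<t\le(\theta/8)^N$, so it lies within $\theta/2$ of $Z(q)$. The other poles are at distance at least $1/2$ from $K$. This proves (3).

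*The polynomial model.* Let $\Gamma$ be the boundary of $\{|\zeta|<\rho,\ |q(\zeta)|<t\}$. It lies in the union of a circle and an algebraic curve of degree at most $2N$. By Crofton's formula its length is at most $C(N+1)$. On $\Gamma$ we have $\|q^2\mathcal R\|\le e^{Cm}t$, by the certificate and the choice of $\rho$. For $z\in K$,
$$\mathcal R(z)=\frac1{2\pi i}\oint_{|\zeta|=\rho}\frac{\mathcal R(\zeta)}{\zeta-z}\,d\zeta-\frac1{2\pi i}\int_\Gamma\left(\frac{q(z)^2-q(\zeta)^2}{q(z)^2}+\frac{q(\zeta)^2}{q(z)^2}\right)\frac{\mathcal R(\zeta)}{\zeta-z}\,d\zeta .$$
The first integral is within $\eta_0\varepsilon/40$ of a Taylor polynomial of degree $Cm$. The first term in parentheses contributes a polynomial of degree at most $2N$, divided by $q^2$.

For the remaining term, $|q'|\le4^N$ on $\mathbb D_2$ gives $|\zeta-z|\ge|q(z)|/(2\cdot4^N)$. Its contribution is therefore at most
$$e^{Cm}t/|q(z)|^3\le e^{(C-C_3)m},$$
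with $C$ independent of $C_3$. Fix $C_3$ so that this is at most $\eta_0\varepsilon/40$. Since $\|\mathcal R\|\ge\varepsilon/2$, statement (2) follows. ∎

### 4.3. Evaluation at a node

We use the Krylov sequence of the Lanczos process in [7]. A Chebyshev test on this sequence is convenient, because it is easy to analyze for inexact solves.

**Lemma 4.3.** *Let $\eta_0\le\eta\le1/4$, $z\in K$, and $j=\lceil\eta^{-1/2}\log(3/\alpha)\rceil$. From $4j$ solves at $z$, each with relative residual at most $100^{-j}$, we obtain $\hat\lambda\in[(1-\eta)\lambda(z),\lambda(z)]$.*

*Proof.* Compute $X_i\approx\mathcal T(z)^iG$ successively for $i\le j$. With $\kappa=100^{-j}$, induction gives
$$\|X_i-\mathcal T^iG\|_F\le((1+\kappa)^{2i}-1)\lambda^i\le4j\kappa\lambda^i.$$
Write the Chebyshev polynomial as $T_j(2x-1)=\sum c_ix^i$, so that $\sum|c_i|=T_j(3)\le6^j$. Define
$$\hat\lambda=\sup\Big\{b>0:\Big\|\sum_ic_ib^{-i}X_i\Big\|_F\ge2\Big\}.$$
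For $b\ge\lambda/2$, the sum differs from $T_j(2\mathcal T/b-I)G$ by at most $12^j\cdot4j\kappa\le1/2$. If $b\ge\lambda$, the latter block has norm at most $1$. If $b=(1-\eta)\lambda$, then by (4.3) its norm is at least $2\alpha T_j(1+\eta)\ge\alpha e^{j\sqrt\eta}\ge3$. ∎

### 4.4. Solving at all nodes with one shift

Shifted systems with unrelated right-hand sides do not share a Krylov space [18]. They can be brought to a common right-hand side by polynomial combinations, as in [12], but the coefficients may be very large. For our nodes, Lemma 3.2 controls this growth.

We run Algorithm 1 for $w=\|P\|$ with the initial majorant $M=2|q|^2M_0$. By Lemma 4.2, we may take $\gamma_0=\log(7/\alpha)$.

**Lemma 4.4.** *In the single-shift variant, let $z_1,\dots,z_k$ be the nodes of a round, and let $u_1,\dots,u_k$ be unit vectors. Then $Cm/\eta$ applications of $\mathcal R(0)$ solve all the systems $(z_l-\mathcal L)x=u_l$ to the accuracy required in Lemma 4.3. The same holds for the adjoint systems, with $\mathcal R(0)^*$.*

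*Proof.* On $K$ we have $e^{-Cm}\le M\le e^{Cm}$. Since $K$ contains a circle of radius at least $1/2$ and $d\le Cm$, it follows that $e^{-Cm}\le W_M\le e^{Cm}$ on $\mathbb D_{14}$. By Cauchy's estimate, all defects are $e^{Cm}$-Lipschitz on $\mathbb D_1$. Points that are not linked are therefore at least $\eta e^{-Cm}\ge e^{-C'm}$ apart.

By Lemma 3.2, at most $C(1+\mu(B(z_l,6r))/\eta)$ nodes lie within distance $r$ of $z_l$. Integrating against $dr/r$ and using Jensen's formula, we get
$$\sum_{i\ne l}\log\frac2{|z_l-z_i|}\le Cm+\frac C\eta\int_0^{12}\mu(B(z_l,r))\,\frac{dr}r\le\frac{Cm}\eta .$$
Let $g(z)=\sum g_iz^i$ be the polynomial of degree less than $k$ with $g(z_l)=u_l$. Lagrange's formula now gives $\|g\|\le e^{Cm/\eta}$ on $\mathbb D_4$.

The Taylor coefficients of $\mathcal R(z)g(z)$ at $0$ satisfy
$$x_i=\mathcal R(0)(g_i-x_{i-1}),\qquad x_{-1}=0.$$
Compute $x_0,\dots,x_{n-1}$, where $n\ge N+k$. The vectors $\mathcal Lx_i$ are then known. So for each $l$ we can minimize $\|(z_l-\mathcal L)x-u_l\|$ over the span of the $x_i$ without further solves.

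To bound this minimum, expand $q_*\mathcal Rg=\sum y_iz^i$. The vectors $y_i$ with $i<n$ lie in that span, and $\|y_i\|\le e^{Cm/\eta}4^{-i}$ by (4.2). Comparing coefficients gives
$$(z-\mathcal L)\sum_{i<n}y_iz^i=q_*(z)g(z)+z^ny_{n-1}.$$
By Lemma 4.2(3) and (4.1), $|q_*(z_l)|\ge(\theta/8)^N\ge e^{-Cm}$. The minimal residual is thus at most $e^{Cm/\eta}4^{-n}$. Since $j\le Cm/\eta$ in Lemma 4.3, some $n=O(m/\eta)$ suffices. For the adjoint systems, apply the same argument to $\mathcal L^*$ and the conjugate nodes. ∎

## 5. Complexity and optimality

### 5.1. The number of solves

**Algorithm 2 (grid-free pseudospectra).**

1. Draw $G$, and compute $q$, $K$, and $M_0$ by Lemma 4.2.
2. Run Algorithm 1 with $M=2|q|^2M_0$ and $\gamma_0=\log(7/\alpha)$. At a node, take $\tilde w=(1+\eta_0/10)|q|^2(\hat\lambda/(1-\eta))^{1/2}$, with $\hat\lambda$ from Lemma 4.3. With a single shift, advance all nodes of a round together by Lemma 4.4.
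3. Return $\tilde s=|q|^2/W_M$ on $K$. At any other point of $\mathbb D_1$, return the value at a nearest point of $K$.

**Theorem 5.1.** *Let $\mathcal L$ satisfy (A1)–(A3) with known $N,\varepsilon,\tau,\mathcal S$, and let $m,\ell$ be as in (1.1). In exact arithmetic, each of the following holds with probability at least $0.99$.*

1. *With free shifts, Algorithm 2 achieves (2.1). It uses at most $Cm(\ell+\delta^{-1})$ nodes and at most*
$$Cm\ell\,(\ell+\delta^{-3/2})\quad\text{solves.}$$
2. *Let $0<\theta\le1/(10N+10)$. With a single shift, Algorithm 2 achieves $|\tilde s-s|\le\delta s$ on $\mathbb D_1$ outside at most $N$ known discs of radius $\theta$. It applies only $\mathcal R(0)$ and $\mathcal R(0)^*$, at most*
$$C\big(m+N\log(1/\theta)\big)\,\ell\,(\ell+\delta^{-3/2})\quad\text{times.}$$
*If $\theta=\delta\varepsilon/(10N+10)$, it achieves (2.1).*

*Proof.* We work on the event (4.3). By Lemmas 4.2(2) and 4.3,
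$$1\le\frac{\tilde w}w\le\frac{1+\eta/10}{(1-\eta/10)\sqrt{1-\eta}}\le e^\eta,$$
so Theorem 3.3 applies. Together with Lemma 4.2(2), it gives $|\tilde s-s|\le\delta s/2$ on $K$.

A closed segment of length $2N\theta$ cannot be covered by $N$ open discs of radius $\theta$. Hence every point of $\mathbb D_1$ is within $2N\theta$ of $K$. For $\theta=\delta\varepsilon/(10N+10)$, this distance is at most $\delta\varepsilon/5$. Since $s$ is $1$-Lipschitz, (2.1) follows.

In either variant a round costs at most $C(m/\eta)\,\ell\eta^{-1/2}$ solves, with $m_\theta$ in place of $m$ for a single shift. Sum over the rounds by (3.4), using $\gamma_0\le C\ell$. The cost of Lemma 4.2 is absorbed. ∎

### 5.2. Sampling alone is not enough

The solves in Section 4.2 return functions, and these carry information that resolvent norms do not.

**Proposition 5.2.** *Suppose that a randomized algorithm sees only the exact values of $s$ at $t$ adaptively chosen points. If it achieves (2.1) with probability at least $2/3$ for every $3\times3$ matrix satisfying (A1) and (A2) with $N=1$, then $(36t+16)\varepsilon^2\ge2/3$.*

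*Proof.* Let
$$L_0=\begin{pmatrix}b&b^2/(5\varepsilon)\\0&b\end{pmatrix},$$
with $b$ so large that its function $s_0$ lies in $[4\varepsilon,6\varepsilon]$ on $\mathbb D_4$. Take $\mathcal L=L_0\oplus x$ with $x$ uniform in $\mathbb D_1$. The assumptions hold almost surely, and $s(z)=\min(s_0(z),|z-x|)$. This equals $s_0(z)$ unless $|z-x|<6\varepsilon$; for $|z|>4$, use $s_0(z)\le6\varepsilon+|z|-4$.

Fix the random choices of the algorithm. Except with probability $36t\varepsilon^2$, it sees only values of $s_0$ and returns one fixed function. The points $x$ for which this function satisfies (2.1) form a set of diameter at most $4\varepsilon$, which has probability at most $16\varepsilon^2$. ∎

### 5.3. A lower bound for all algorithms

**Theorem 5.3.** *There are absolute constants $c,C>0$ with the following property. Let $\delta\le c$, $(N+1)/\delta\le\varepsilon^{-c}$, and $m_0=N+\log(1/\varepsilon)$. Suppose that a randomized algorithm achieves (2.1) with probability at least $2/3$ for every matrix of order at most $Cm_0^2/\delta$ satisfying (A1) and (A2). Then in the worst case it uses at least*
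$$\frac{c\,m_0}{\delta\log(1/\delta)}$$
*operations, where an operation is a solve at any shift or a product with $\mathcal L$ or $\mathcal L^*$.*

For these matrices we may take $m=O(m_0)$ and $\ell=O(\log(m_0/\delta))$. So for fixed $\delta$ in this range, Theorem 5.1(1) is optimal to within a factor $O(\log^2m_0)$.

*Proof.* We hide many Gaussian numbers, each of which affects the resolvent norm at its own point.

*Peak functions.* We use two choices of parameters:

- (a) $n=1$, $d=\lfloor c'\log(1/\varepsilon)\rfloor$, and $x_1=h=6$, where $c'$ is a small absolute constant;
- (b) if $N\ge4$, then $n=\lfloor N/4\rfloor$, $d=1$, $x_i=1/2+i/(4n)$, and $h=1/(100n)$.

For $g\in(0,1/2]$, let $\Lambda$ be the part of the square lattice through $-1$ with spacing $\sqrt{g/d}$ that lies in $|\omega+1|\le1/10$. For $l=(i,\omega)$ with $1\le i\le n$ and $\omega\in\Lambda$, put
$$v_i(z)=\frac h{z-x_i},\qquad f_l=\frac{v_i\,(1+\bar\omega v_i)^d}{(1+|\omega|^2)^{d/2}},\qquad z_l=x_i+\frac h\omega\in\mathbb D_1 .$$
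The number $k$ of indices is comparable to $nd/g$, and $|f_l(z_l)|\ge1$.

Let $a_{lj}=|f_l(z_j)/f_j(z_j)|$, where $j=(i',\omega')$. If $i=i'$, the identity $|1+\bar\omega\omega'|^2=(1+|\omega|^2)(1+|\omega'|^2)-|\omega-\omega'|^2$ gives $a_{lj}^2\le e^{-d|\omega-\omega'|^2/5}$. If $i\ne i'$, then $|v_i(z_j)|\le1/(20|i-i'|)$, so $a_{lj}\le1/(10|i-i'|)$. Summing over the lattice,
$$\sum_{l\ne j}\frac{a_{lj}^2}{1-a_{lj}^2}\le\frac{C_4\log(1/g)}g=:\frac1{10\sigma}. \tag{5.1}$$
Take $g=60C_4\delta\log(1/\delta)$. For small $c$ we have $6\delta\le\sigma\le1/100$. It suffices to prove that order $k$ operations are needed in each case.

*The matrices.* Let $J_i$ be the upper bidiagonal matrix of order $d+1$ with diagonal $x_i$ and superdiagonal $h$. Then $f_l=e_1^T(z-J_i)^{-1}b_l$ for a vector with $\|b_l\|\le6\cdot3^d$. Direct sums over $l$ give matrices $J,B,V$ with $V(z-J)^{-1}B=F(z):=\operatorname{diag}(f_l(z))$.

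Let $Z$ be a $k\times k$ matrix of independent standard complex Gaussians. Put $X=I+\sigma Z$, $\Gamma=C3^dk/\delta$, $\beta=\Gamma^7$, and
$$\mathcal L=\begin{pmatrix}5I&\beta V&0&0\\0&J&BXB^T&0\\0&0&J^T&\beta V^T\\0&0&0&5I\end{pmatrix}.$$
Its order is $2k(d+2)\le Cm_0^2/\delta$, and (A1) holds. By block substitution, each operation can be simulated with one product by $X$ or $X^*$.

For large $C$, we have $\|B\|\le\Gamma$, and $\|(z-J)^{-1}\|\le\Gamma$ on $|z|=4$ and at every $z_j$. Also $\|X\|\le\Gamma$ except with probability $\delta^2$. The upper right block of $\mathcal R(z)$ is $\beta^2(z-5)^{-2}FXF$. When $\|X\|\le\Gamma$, the other blocks have norm at most $\beta\Gamma^5$ at the points just mentioned. Thus $\|\mathcal R\|\le\Gamma^{20}\le1/\varepsilon$ there, provided that $c'$ and then $c$ are small. Since $5$ is an eigenvalue, $\|\mathcal R(0)\|\ge1/5$, and (A2) holds.

Put $A_j=\operatorname{diag}_l(a_{lj})$ and $\nu_j=\|A_jXA_j\|$. Dividing $\|\mathcal R(z_j)\|$ by the known factor $\beta^2|z_j-5|^{-2}|f_j(z_j)|^2$ gives $\nu_j$ to within $\delta$. So an output satisfying (2.1) yields numbers $\hat\nu_j$ with
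$$|\hat\nu_j-\nu_j|\le3\delta\max(1,\nu_j)\qquad\text{for all }j. \tag{5.2}$$
A pointwise median of a constant number of runs reduces the failure probability to any prescribed constant. As $\delta^2\le c^2$, it remains to show that a deterministic algorithm with at most $k/100$ products violates (5.2) with probability at least an absolute constant.

*The typical size of $\nu_j$.* Write $A=A_j$, $H=((1+10\sigma)I-A^2)^{1/2}$, and $Q=AH^{-1}$. By (5.1), $\|Q\|_F^2\le1/(5\sigma)$. Since $\mathbb E\|QZQ\|_F^2=\|Q\|_F^4$, we have $\sigma\|QZQ\|\le1$ with probability at least $0.96$. On that event, for unit vectors $x,y$,
$$|y^*AXAx|\le\|Ax\|\,\|Ay\|+\|Hx\|\,\|Hy\|\le1+10\sigma .$$
Hence $\nu_j\le1+10\sigma$, and (5.2) then gives $\hat\nu_j\le1+11\sigma$.

*What the algorithm has not seen.* We use the usual conditioning argument for Gaussian matrices; compare [15]. Each answer is a linear function of $Z$ determined by the earlier answers. So, given all answers, $Z$ has the law of $Z_0+P_1Z'P_2$. Here $Z_0$ is its conditional mean, $Z'$ is an independent copy of $Z$, and $P_1,P_2$ are orthogonal projections of corank at most $k/100$.

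Choose $j$ uniformly at random. With probability at least $0.96$, both $\|P_ie_j\|^2$ are at least $1/2$. With probability at least $0.99$, $|(Z_0)_{jj}|\le10$. Suppose that (5.2) fails with probability at most $0.1$. Then, with probability at least $1/2$, these two events hold together with $\hat\nu_j\le1+11\sigma$.

All three events are determined by $j$ and the answers. Given them, $Z_{jj}$ is complex Gaussian with variance at least $1/4$ and mean of modulus at most $10$. So $\Re Z_{jj}\ge13$ with probability at least an absolute constant. In that case $\nu_j\ge|X_{jj}|\ge1+13\sigma$, and (5.2) fails. ∎

## 6. Conclusion

Under (A1)–(A3) and at fixed accuracy, the number of solves needed for all pseudospectra in a disc is governed by the number of poles plus the logarithm of a resolvent bound. The result holds at every point of the disc, so no component at a level $\ge\varepsilon$ is lost between samples. One factorization is enough, at the additional cost stated in Theorem 5.1(2).

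Three matters remain open. The upper and lower bounds differ by a factor $\delta^{-1/2}$, apart from logarithms. We have not bounded the arithmetic needed to choose the nodes and evaluate $W_M$. Finally, the analysis assumes exact solves, and the interpolation steps rely on cancellations that would call for extended precision in floating-point arithmetic.
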